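\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\hP}{\widehat{P}}
\newcommand{\hH}{\widehat{H}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\X}[1]{\boldsymbol{X}^{#1}}

\begin{document}

\title{Generating A Discrete Uniform Distribution From A Coin Of Unknown Bias: The Optimal Average Number Of Flips Up To $o(1)$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give an algorithm that generates an exactly uniform element of a set of size $n$ from a coin of unknown bias $a\in(0,1)$. For each fixed bias its expected running time is polynomial in $\log n$. Let $b=1-a$ and let $h(a)$ be the entropy of the coin. If $\log a/\log b$ is irrational, the expected number of flips as $n\to\infty$ is
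\[
\frac{1}{h(a)}\left(\log n+\frac12\log\log\log n+\frac12\log\frac{e}{\pi}+\frac{a\log^2a+b\log^2b}{2h(a)}\right)+o(1).
\]
For the countably many other biases the formula holds with error $O(1)$. We also prove that, on average over any fixed compact interval of biases, no exact algorithm saves more than $o(1)$ flips. The best previous bound had $\frac12\log\log n+O(1)$ in place of the last three terms in the parentheses.
\end{abstract}

\section{Background}

A physical source of randomness seldom comes with a known law, whereas its user usually wants an exactly uniform choice among $n$ alternatives. The basic model is a coin that shows heads with an unknown probability $a\in(0,1)$ and tails with probability $b=1-a$. No other randomness is available, and the cost of an algorithm is its expected number of flips. Von Neumann \cite{vN} solved the case $n=2$ at cost $1/(ab)$. Hoeffding and Simons \cite{HS} and Stout and Warren \cite{StW} lowered this cost, and \cite{StW} also showed that no algorithm is best for all biases at once.

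One group of methods for general $n$ rests on divisibility of binomial coefficients. It includes those of Bernard and Letac \cite{BL}, recently analyzed by Gravel \cite{Gr}, and of Dijkstra \cite{Di}. Lei \cite{Lei} removed the preprocessing from Dijkstra's method and obtained, for $n=\prod p_i^{t_i}$, the cost $\sum_i t_ip_i/(1-a^{p_i}-b^{p_i})$. This exceeds $n$ when $n$ is prime.

A second group of methods, going back to Elias \cite{El} and Peres \cite{Pe}, aims at the entropy bound $\log n/h(a)$; see \cite{PL,ZB}. Here $h(a)=-a\log a-b\log b$, and logarithms are natural. The sharpest result that we know of is due to Seroussi and Weinberger \cite{SeW}. For a coin, their algorithm has cost
\begin{equation}\label{eq:SW}
\frac{\log n+\frac12\log\log n+O(1)}{h(a)} .
\end{equation}
They prove that it is optimal among algorithms whose output remains uniform when the run is truncated after any number of flips. That requirement is not part of the original problem.

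In this article we solve the original problem up to a vanishing number of flips, on average over any compact interval of biases. Put
\begin{equation}\label{eq:F}
F_n(a)=\frac{\log n+\frac12\log\log\log n+\frac12\log(e/\pi)+R(a)}{h(a)},
\qquad R(a)=\frac{a\log^2a+b\log^2b}{2h(a)} .
\end{equation}
Call $a$ \emph{nonlattice} if $\log a/\log b$ is irrational. All but countably many biases are nonlattice, including every rational $a\neq1/2$. Theorem \ref{thm:upper} gives one algorithm, exact for all biases, whose cost is $F_n(a)+o(1)$ at every nonlattice bias and $F_n(a)+O(1)$ at every bias. Theorem \ref{thm:lower} gives the matching lower bound. Together they show that, for every compact interval $J\subset(0,1)$,
\begin{equation}\label{eq:main}
\inf\int_J\EE_a\tau\,da=\int_JF_n(a)\,da+o(1),
\end{equation}
where $\tau$ is the number of flips and the infimum is over all exact algorithms for $n$ elements. Moreover, all algorithms that attain \eqref{eq:main} stop at asymptotically the same moment. It is the first time at which the maximum likelihood of the observed flips is at most $n^{-1}\sqrt{\pi/\log\log n}$.

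Section \ref{sec:rule} studies this stopping rule, and Section \ref{sec:heur} explains informally why it is the right one. Section \ref{sec:table} states our algorithm in terms of a table of shares. Section \ref{sec:upper} builds the table and proves Theorem \ref{thm:upper}. The lower bound is proved in Section \ref{sec:lower}.

\section{Introduction to the Stopping Rule}\label{sec:rule}

Throughout, $L=\log n$, $\lambda=\log L$, and $n$ is large. We write $\tO(g)$ for $O(\lambda^{c}g)$ with some constant $c$. A quantity is \emph{negligible} if it is $O(L^{-j})$ for every fixed $j$; an example is $e^{-c\lambda^2}$ with $c>0$. Implied constants are absolute, except that in statements about a bias confined to a compact interval $J\subset(0,1)$ they may depend on $J$.

Let $\X{t}$ be the word formed by the first $t$ flips. For a word $x$ with $k$ heads and $l$ tails, put
\[
|x|=k+l,\qquad y(x)=\frac{k}{k+l},\qquad P_a(x)=a^k(1-a)^l,\qquad \hH(x)=|x|\,h(y(x)).
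\]
The maximum likelihood of $x$ is $\hP(x)=\max_aP_a(x)=e^{-\hH(x)}$. The \emph{bump} of $x$ is the function
\[
B_x(a)=\frac{P_a(x)}{\hP(x)}=e^{-|x|D(y(x)\|a)},\qquad
D(y\|a)=y\log\frac ya+(1-y)\log\frac{1-y}{1-a}.
\]
These quantities depend only on the point $(k,l)$, and we use them for real points as well. Pinsker's inequality gives
\begin{equation}\label{eq:pinsker}
B_x(a)\le e^{-2|x|(a-y(x))^2},\qquad 0\le a\le 1.
\end{equation}
Let $\alpha=1/\lceil\lambda^4\rceil$ and $I=[\alpha,1-\alpha]$. If complex numbers $y,a$ are within $\tO(L^{-1/2})$ of some $y_0\in I$, then by Taylor's formula
\begin{equation}\label{eq:taylor}
D(y\|a)=\frac{(y-a)^2}{2y_0(1-y_0)}+\tO(L^{-3/2}).
\end{equation}
For fixed $c>0$, Hoeffding's inequality shows that
\begin{equation}\label{eq:typical}
\PP_a\bigl(|y(\X t)-a|>\lambda/\sqrt L\text{ for some }t\ge cL\bigr)\le2\sum_{t\ge cL}e^{-2t\lambda^2/L}
\quad\text{is negligible.}
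\end{equation}

For a level $\ell\in[L,L+\lambda]$, let $T(\ell)=\min\{t:\hH(\X t)\ge\ell\}$. The stopping rule described above is
\[
T_n^*=T(\ell_n),\qquad \ell_n=L+\tfrac12\log(\lambda/\pi).
\]
Put
\[
M(y)=\frac{\ell}{h(y)},\qquad \gamma(y)=M(y)\,(y,1-y),\qquad
\sigma(y)^2=\frac{y(1-y)}{M(y)},\qquad \rho(y)=\frac1{\sqrt{2\pi}\,\sigma(y)} .
\]
Then $\gamma$ parametrizes the curve $\hH=\ell$, and we abbreviate $B_{\gamma(y)}$ to $B_y$. On $I$ we have $L\le M(y)=\tO(L)$ and $\sigma(y)^2\le1/(4L)$.

The gradient of $\hH$ at $(k,l)$ is $(\log\frac1y,\log\frac1{1-y})$, so $\hH$ is nondecreasing along every word. An \emph{exit} $v$ is a step, head or tail, from a lattice point with $\hH<\ell$ to a lattice point $(k,l)$ with $\hH\ge\ell$. The symbols $|v|$, $y(v)$, $P_a(v)$, $\hP(v)$ and $B_v$ refer to its endpoint $(k,l)$. Its \emph{overshoot} is $r(v)=\hH(k,l)-\ell$. By monotonicity, the number of words that first reach the level through $v$ is
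\[
N(v)=y(v)\binom{k+l}{k}\ \text{ for a head exit},\qquad N(v)=(1-y(v))\binom{k+l}{k}\ \text{ for a tail exit}.
\]
Put $s(v)=N(v)\hP(v)$, so that the exit $v$ has probability $s(v)B_v(a)$.

Let $\V$ be the set of exits with $y(v)\in I$. Partition $I$ into $\lceil L^{11/12}\rceil$ intervals of equal length, called \emph{cells}. We say that $v$ lies in the cell $C$ if $y(v)\in C$, and we write $s(C)$ for the sum of $s(v)$ over these exits.

\begin{lemma}\label{lem:exits}
(i) We have $|\V|=\tO(L)$. Every $v\in\V$ satisfies $r(v)\le\log(2/\alpha)$, $L\le|v|\le L\lambda^5$ and $\lambda^{-c}\le s(v)\sqrt L\le\lambda^{c}$, for a constant $c$. Every subinterval of $I$ of length $\lambda/L$ contains some $y(v)$. For every cell $C$ and $y\in C$,
\[
s(C)=\rho(y)\,|C|\,\bigl(1+\tO(L^{-1/12})\bigr).
\]

(ii) Let $a$ be nonlattice, and let $C=C_n$ be any cells that tend to $a$. Under the weights $s(v)/s(C)$, the law of $r(v)$ for $v$ in $C$ converges weakly to the law $\nu_a$ on $[0,\infty)$ with density
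\[
\frac{a\,1_{\{r<\log(1/a)\}}+b\,1_{\{r<\log(1/b)\}}}{h(a)} .
\]
The mean of $\nu_a$ is $R(a)$.
\end{lemma}

\begin{proof}
(i) Points with $\hH\ge\ell$ have $k+l\ge L$. So $y$ changes by at most $1/L$ between the point where an exit meets the curve and its endpoint. The formula for the gradient now bounds $r(v)$. The upper bound on $|v|=(\ell+r(v))/h(y(v))$ follows because $h\ge\alpha$ on $I$. By Stirling's formula, with $y=y(v)$, the weight $s(v)$ equals
\[
\frac{y\,\rho(y)}{M(y)}\ \text{ for a head exit},\qquad \frac{(1-y)\rho(y)}{M(y)}\ \text{ for a tail exit},
\]
up to a factor $1+\tO(1/L)$. This gives the bounds on $s(v)$.

Head exits correspond to the points of the curve with integer second coordinate, and tail exits to those with integer first coordinate. Differentiation gives
\[
\gamma'(y)=\frac{M(y)}{h(y)}\Bigl(\log\frac1{1-y},\,-\log\frac1y\Bigr).
\]
The absolute values of the two coordinates add up to at least $L$ and at most $\tO(L)$. This proves the claims on $|\V|$ and on subintervals. It also gives the number of exits of each kind in a cell, up to a factor $1+\tO(L^{-1/12})$. Up to such a factor, the head and tail exits of $C$ therefore have total weights
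\begin{equation}\label{eq:headtail}
\rho(y)|C|\,\frac{y\log(1/y)}{h(y)}\qquad\text{and}\qquad\rho(y)|C|\,\frac{(1-y)\log(1/(1-y))}{h(y)},
\end{equation}
whose sum is $\rho(y)|C|$.

(ii) Write the curve as $k=f(l)$. The head exit at height $l$ has overshoot $(\lceil f(l)\rceil-f(l))\log(1/a)+o(1)$. Throughout the cell, $f'=-\log b/\log a+o(1)$. Fix integers $p\ne0$ and $j\ge1$. Since the limiting slope is irrational, the average of $e^{2\pi ipf(l)}$ over any $j$ consecutive heights in the cell is $O_{a,p}(1/j)+o(1)$. The number of heights tends to infinity and $j$ is arbitrary. By Weyl's criterion, the values $f(l)$ become equidistributed modulo $1$.

Head exits in a cell have asymptotically equal weights, so their overshoots become uniform on $[0,\log(1/a)]$. In the same way the overshoots of tail exits become uniform on $[0,\log(1/b)]$. Mixing in the proportions \eqref{eq:headtail} gives $\nu_a$, and integration gives its mean.
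\end{proof}

Put $Z_a(x)=-\log(nP_a(x))$. For every almost surely finite stopping time $\tau$, Wald's identity reads
\begin{equation}\label{eq:wald}
h(a)\,\EE_a\tau=L+\EE_aZ_a(\X\tau).
\end{equation}
The following expansion is of a type familiar from nonlinear renewal theory \cite{Wo}.

\begin{lemma}\label{lem:time}
Let $\ell=\ell(n)\in[L,L+\lambda]$ and $T=T(\ell)$. Uniformly for $a\in J$, we have $h(a)\EE_aT=\ell+O(1)$ and $\EE_aZ_a(\X T)^2=O(\lambda^4)$, and $\EE_a(T-L\lambda^5)^+$ is negligible. If $a$ is nonlattice, then
\[
h(a)\,\EE_aT=\ell+\tfrac12+R(a)+o(1).
\]
In particular, $\EE_aT_n^*-F_n(a)$ is uniformly bounded on $J$ and tends to $0$ at nonlattice $a$.
\end{lemma}

\begin{proof}
For $t\ge2\ell/h(a)$, the event $T>t$ forces $h(y(\X t))<h(a)/2$, so it has probability at most $2e^{-ct}$. Hence $\EE_aT^4=O(L^4)$, and $\EE_a(T-L\lambda^5)^+$ is negligible. Also $T\ge L$ and $0\le Z_a(\X T)=O(T)$. By \eqref{eq:typical} and the Cauchy--Schwarz inequality, exits with $|y(v)-a|>\lambda/\sqrt L$ contribute negligibly to the first two moments of $Z_a(\X T)$.

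For any other exit put $z=(y(v)-a)/\sigma(a)=O(\lambda)$. By \eqref{eq:taylor}, this exit has probability $s(v)e^{-z^2/2}(1+\tO(L^{-1/2}))$, and when it occurs,
\[
L+Z_a(\X T)=\ell+r(v)+z^2/2+\tO(L^{-1/2}),\qquad r(v)=O(1).
\]
This proves the second moment bound. Within a cell, $z$ varies by $O(L^{-5/12})$. By Lemma \ref{lem:exits}(i), summation cell by cell gives a Riemann sum for the standard normal density in $z$. So the term $z^2/2$ has mean $\frac12+o(1)$. If $a$ is nonlattice, the mean overshoot is $R(a)+o(1)$ uniformly over these cells, because Lemma \ref{lem:exits}(ii) holds along every sequence of them. Now apply \eqref{eq:wald}.
\end{proof}

\section{Heuristic Explanation of the Constant}\label{sec:heur}

An algorithm is described by the sets $A_0,\dots,A_{n-1}$ of words on which it stops and returns $0,\dots,n-1$. It is \emph{exact} at the bias $a$, that is, it stops almost surely with a uniform output, if and only if
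\begin{equation}\label{eq:tiling}
\sum_{x\in A_u}n\hP(x)\,B_x(a)=1\qquad\text{for every }u .
\end{equation}
So each output has to write the constant function $1$ as a sum of bumps of heights $n\hP(x)$. Shorter words give taller bumps. The rest of this section is motivation only, and no proof depends on it.

In units of $\sigma$, a bump looks like $e^{-(t-z)^2/2}$. The available centres $z$ are about $L^{-1/2}$ apart. If the words with given head and tail counts are shared equally among the outputs, then every output uses every centre. The heights are then of order $L^{-1/2}$, which explains the second term of \eqref{eq:SW}.

Suppose instead that each output uses only a grid of centres with spacing $\Delta<1$, and that different outputs use different shifts of the grid. By Poisson summation,
\[
\frac{\Delta}{\sqrt{2\pi}}\sum_{j\in\mathbb Z}e^{-(t-j\Delta)^2/2}=1+O\bigl(e^{-2\pi^2/\Delta^2}\bigr).
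\]
A ripple of size $\varepsilon$ can be removed by a second stage that is entered with probability about $\varepsilon$ and takes $L^{1+o(1)}$ flips. We can therefore afford a ripple slightly below $1/L$. This gives $\Delta\approx\pi\sqrt{2/\lambda}$ and the height $\sqrt{\pi/\lambda}$, which is the threshold defining $T_n^*$.

The overshoot is an obstacle to this plan. A word with overshoot $r$ has height $e^{-r}\sqrt{\pi/\lambda}$, so the bumps come in different heights. We cannot trim them with extra random bits, since that would cost a constant number of flips. Instead we sort the words by overshoot. Each output receives words whose overshoots are locally almost equal, on a grid that is finer by the factor $e^{-r}$. A small fraction of the words is held back to correct the remaining irregularities.

\section{Generating a Uniform Distribution from a Table of Shares}\label{sec:table}

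Fix a level $\ell$, and put $m_1=\lceil L\lambda^5\rceil$ and $m_2=\lceil L\lambda^{13}\rceil$. For $v\in\V$ with endpoint $(k,l)$ and for $0\le K\le m_2$, let
\[
\Pi_K(v)=\binom{m_2-k-l}{K-k}\bigg/\binom{m_2}{K}.
\]
This is the probability that $m_2$ flips begin with a given word with $k$ heads and $l$ tails, conditional on their containing $K$ heads. It does not depend on $a$.

A \emph{table} assigns a share $w_u(v)\ge0$ to every output $u$ and exit $v\in\V$. The share is the number of words, possibly fractional, that $u$ receives from $v$. The table is \emph{admissible} if, for all $v$, $u$ and $K$,
\begin{equation}\label{eq:admissible}
\sum_{u=0}^{n-1}w_u(v)\le N(v)\qquad\text{and}\qquad S_u(K):=\sum_{v\in\V}w_u(v)\Pi_K(v)<\frac1n .
\end{equation}
Given such a table, cut each interval $[0,N(v))$ into half-open pieces. First come pieces of lengths $\lfloor w_u(v)\rfloor$, labelled $u=0,\dots,n-1$. Next come pieces whose lengths are the fractional parts $\{w_u(v)\}$, with the same labels. The remainder is one unlabelled piece.

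We obtain fair bits by von Neumann's method: flip pairs until the two flips differ, and report the first of them. Each bit costs $1/(ab)$ flips on average. For an integer $i$ and a uniform $U\in[0,1)$, to \emph{locate} $i+U$ means to draw binary digits of $U$ until the dyadic interval known to contain $i+U$ lies within one piece. No digit is drawn if $[i,i+1)$ already does. This is the interval method of \cite{HH}. The ranking of words below follows \cite{El}, and the completion in step 4 is modelled on Bernoulli factories \cite{NP}.

\begin{algorithm}[ht]
\caption{$\A(n)$: Generating a Uniform Element of $\{0,\dots,n-1\}$}
\hspace*{0.02in}{\bf Input:} An integer $n$, a level $\ell$ with an admissible table, and flips of the coin\\
\hspace*{0.02in}{\bf Output:} An integer in $\{0,\dots,n-1\}$
\begin{algorithmic}[1]
\State Flip until the word $x$ of flips has $\hH(x)\ge\ell$ or $|x|=m_1$. If $x$ does not end with an exit in $\V$, go to step 4
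\State Let $v$ be the exit, and let $i\in\{0,\dots,N(v)-1\}$ be the lexicographic rank of $x$ among the words with this exit
\State Locate $i+U$ in $[0,N(v))$. If its piece has a label $u$, \Return $u$
\State Extend $x$ by new flips to length $m_2$, and let $K$ be its number of heads. Cut $[0,1)$ into $n$ pieces with lengths proportional to $1/n-S_u(K)$, locate a new uniform variable, and \Return the index $u$ of its piece
\end{algorithmic}
\end{algorithm}

For $0\le f\le1$ put $\phi(f)=\sum_{t\ge0}\min(f,2^{1-t})$. Then
\begin{equation}\label{eq:phi}
\phi(f)\le4,\qquad \lim_{f\to0}\phi(f)=0,\qquad \phi(f)\le O(\lambda)f+L^{-3}.
\end{equation}

\begin{lemma}\label{lem:table}
With an admissible table, $\A(n)$ is exact at every $a\in(0,1)$. Its number of flips $\tau$ is at least $\min(T(\ell),m_1)$. Uniformly for $a\in J$,
\[
\EE_a\bigl[\tau-\min(T(\ell),m_1)\bigr]\le\frac1{ab}\sum_{u,v}P_a(v)\,\phi(\{w_u(v)\})
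+O(m_2)\Bigl(1-\sum_{u,v}w_u(v)P_a(v)\Bigr)+o(1).
\]
\end{lemma}

\begin{proof}
Whether a flip is appended to $x$ or used for a fair bit is decided before it is made. We may therefore regard the two kinds of flips as coming from two independent infinite sequences. Let $K$ count the heads among the first $m_2$ flips of the first sequence.

For a measurable $Y\subset[0,N(v))$, consider the event that the exit is $v$ and $i+U\in Y$. It has probability $P_a(v)|Y|$, and its conditional probability given $K$ is $\Pi_K(v)|Y|$. Given $K$, step 3 thus returns $u$ with probability $S_u(K)$, and step 4 is reached with probability $\sum_u(1/n-S_u(K))$. Locating ends almost surely, so the total conditional probability of each output is $1/n$.

Consider a piece of length $f$ in step 3. A point of it needs more than $t$ digits only if its dyadic interval of length $2^{-t}$ has an endpoint of the piece in its interior. Such points form a set of measure at most $\min(f,2^{1-t})$. This set is empty for the first $n$ pieces, whose endpoints are integers. The fractional pieces give the first term of the bound. The unlabelled pieces contribute at most $4\sum_vP_a(v)\le4|\V|/n$ digits.

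Step 4 is reached with probability $1-\sum_{u,v}w_u(v)P_a(v)$. It extends $x$ by at most $m_2$ flips. It needs more than $t$ digits with probability at most $n2^{-t}$, and hence $O(L)$ digits on average.
\end{proof}

\section{Generating a Uniform Distribution on $n$ Elements}\label{sec:upper}

We now build the table. Put $\eta=\lambda^{-1/2}$, and choose $\ell$ so that $e^\ell$ is an integer within distance $2$ of $e^{\ell_n+2\eta}$. Then
\begin{equation}\label{eq:height}
n\hP(v)=\sqrt{\pi/\lambda}\;e^{-2\eta-r(v)}\,\bigl(1+O(1/n)\bigr)\le1 .
\end{equation}

List the exits of a cell $C$ by increasing overshoot, with a fixed rule for ties. Cut $[0,1)$ in this order into intervals of lengths $s(v)/s(C)$. For $q\in[0,1)$, let $v(C,q)$ be the exit whose interval contains $q$, and let $r(C,q)$ be its overshoot. Thus $r(C,\cdot)$ is the quantile function of the overshoot in $C$. For $y\in I$ define
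\[
Q_q(y)=\min_C\bigl\{r(C,q)+\lambda\operatorname{dist}(y,C)\bigr\},\qquad
\Psi_q(y)=\sqrt{\lambda/\pi}\;\rho(y)\,e^{Q_q(y)+\eta}.
\]
The function $Q_q$ is $\lambda$-Lipschitz, and $0\le Q_q\le r(C,q)\le\log(2/\alpha)$ on $C$. Extend $\Psi_q$ continuously to $[0,1]$ by constants. Then $\Psi_q\ge\sqrt L$, and both $\Psi_q$ and its Lipschitz constant are $\tO(\sqrt L)$.

The function $\Psi_q$ is the intended density of grid points, and we need an analytic version of it. Take its Bernstein polynomial of degree $j=\lceil L^{1/10}\rceil$, with each sampled value replaced by an integer within distance $1$. Let $\Phi_q$ be the primitive of this polynomial that vanishes at $0$. Then
\begin{equation}\label{eq:Phi}
\begin{aligned}
\Phi_q'(y)&=\Psi_q(y)\bigl(1+\tO(L^{-1/20})\bigr)&&\text{for }0\le y\le 1,\\
\Phi_q''(z)&=\tO(\sqrt L)&&\text{for }0\le\operatorname{Re}z\le1,\ |\operatorname{Im}z|\le1/j.
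\end{aligned}
\end{equation}
Indeed, the Bernstein approximation error is at most the Lipschitz constant divided by $\sqrt j$. The Bernstein coefficients of $\Phi_q''$ are difference quotients of the rounded values, and $(|z|+|1-z|)^j\le e^2$ in the stated region.

Finally, define a cutoff and a weight by
\[
\chi(y)=\exp\Bigl(-\frac1{\lambda^2y(1-y)}\Bigr),\qquad \mu_q(y)=\frac{\chi(y)\rho(y)}{\Phi_q'(y)} .
\]
On $I$ we have $1-\chi\ge\lambda^{-2}$ and $0<\mu_q\le\chi$. For $\omega\in[0,1)$, the \emph{nodes} of the pair $(q,\omega)$ are the points $y\in I$ with $\Phi_q(y)\in\omega+\mathbb Z$. There are $\tO(\sqrt L)$ nodes, at mutual distances at least $L^{-1/2}\lambda^{-c}$. In particular, a cell contains at most one of them.

The next lemma says that all these grids produce almost the same function. Its proof adapts the classical contour argument for the trapezoidal rule \cite{TW}.

\begin{lemma}\label{lem:quad}
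For all $q,\omega\in[0,1)$ and $a\in[0,1]$,
\[
\Bigl|\sum_{\text{nodes }y}\mu_q(y)B_y(a)-\int_I\chi(y)\rho(y)B_y(a)\,dy\Bigr|\le L^{-1}e^{-\sqrt\lambda}.
\]
\end{lemma}

\begin{proof}
Put $f(y)=\chi(y)\rho(y)B_y(a)$ and $\Delta=\lambda/\sqrt L$. By \eqref{eq:pinsker}, points with $|y-a|\ge\Delta$ contribute negligibly to the sum and to the integral. If $a$ is within $3\Delta$ of $[0,1]\setminus I$, then $\chi\le e^{-\lambda^2/2}$ at the remaining points, and we are done.

Otherwise choose $y_-\in[a-2\Delta,a-\Delta]$ and $y_+\in[a+\Delta,a+2\Delta]$ with $\Phi_q(y_\pm)\in\omega+\frac12+\mathbb Z$. This is possible because $\Delta\Phi_q'\ge1$. Consider the rectangle
\[
y_-\le\operatorname{Re}z\le y_+,\qquad|\operatorname{Im}z|\le t_*:=\sigma(a)\sqrt{2\lambda}.
\]
The function $f$ is analytic there. By \eqref{eq:taylor} and \eqref{eq:Phi}, for $z=y+it$ in the rectangle,
\[
f(z)=(1+o(1))\,\chi(a)\rho(a)\,e^{-(z-a)^2/(2\sigma(a)^2)},\qquad
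\Phi_q(z)=\Phi_q(y)+it\bigl(\Phi_q'(a)+\tO(1)\bigr).
\]
Let $W=\exp(2\pi i(\Phi_q-\omega))$. The second formula shows that, in the rectangle, $W=1$ only at nodes. At a node, $f/(W-1)$ has residue $f/(2\pi i\Phi_q')$. Let $\Gamma_+$ and $\Gamma_-$ be the upper and lower halves of the boundary, both oriented from $y_-$ to $y_+$. The residue theorem gives
\[
\sum_{\text{nodes in }(y_-,y_+)}\frac{f(y)}{\Phi_q'(y)}-\int_{y_-}^{y_+}f(y)\,dy
=\int_{\Gamma_+}\frac{fW}{1-W}\,dz+\int_{\Gamma_-}\frac{f}{W-1}\,dz .
\]

On the vertical sides $\operatorname{Re}W<0$. So both integrands are at most $|f|\le2\rho(a)e^{\lambda-2\lambda^2}$ in absolute value, which is negligible. On each horizontal side, $\int|f|\le(1+o(1))e^{\lambda}$. Since $Q_q\ge0$, we also have there
\[
2\pi|\operatorname{Im}\Phi_q|\ge2\pi t_*\sqrt{\lambda/\pi}\,\rho(a)e^\eta-o(1)=2\lambda e^\eta-o(1)\ge2\lambda+2\sqrt\lambda-o(1).
\]
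The horizontal sides therefore contribute $O(e^{-\lambda-2\sqrt\lambda})=O(L^{-1}e^{-2\sqrt\lambda})$.
\end{proof}

The bump of a node is not the bump of an actual word. We replace it by the bump of a nearby exit, at the price of a thinly spread correction.

\begin{lemma}\label{lem:local}
Let $y\in I$, and let $v_*$ be an exit in the cell of $y$. There is a function $\kappa:\V\to\mathbb R$, supported on exits with $|y(v)-y|\le L^{-2/3}$, such that $\kappa(v)=\tO(L^{-7/12})$ and
\[
\Bigl|B_y(a)-B_{v_*}(a)-\sum_v\kappa(v)B_v(a)\Bigr|\le L^{-2},\qquad 0\le a\le1 .
\]
\end{lemma}

\begin{proof}
Write $t(v)=L^{2/3}(y(v)-y)$ and $a=y+\sigma(y)^2L^{2/3}\zeta$. For complex $|\zeta|\le1$ we have $|a-y|\le L^{-1/3}$. If $|t(v)|\le1$, the endpoint of $v$ differs from $\gamma(y)$ by a vector $(k',l')$ of size $\tO(L^{1/3})$. The analytic function $f_v(\zeta)=B_v(a)/B_y(a)$ satisfies
\[
\log f_v(\zeta)=\log B_v(y)+k'\log\frac ay+l'\log\frac{1-a}{1-y}.
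\]
Here $\log B_v(y)=-|v|D(y(v)\|y)=\tO(L^{-1/3})$. The term linear in $a-y$ is
\[
(a-y)\,\frac{|v|\,(y(v)-y)}{y(1-y)}=\frac{|v|}{M(y)}\,t(v)\zeta,
\]
and the higher terms add up to $\tO(L^{1/3}L^{-2/3})$. Hence
\[
f_v(\zeta)=e^{t(v)\zeta}+\tO(L^{-1/3}),\qquad|\zeta|\le1 .
\]
Since $t(v_*)=O(L^{-1/4})$, it follows that $1-f_{v_*}=\tO(L^{-1/4})$ on the unit disc.

Choose exits $v_0,\dots,v_{12}$, all on the side of $y$ that faces the farther end of $I$, with $|t(v_i)|\in[2i/26,(2i+1)/26]$. By Cauchy's estimates, the Taylor coefficients of orders $j=0,\dots,12$ of the functions $f_{v_i}$ form the matrix $(t(v_i)^j/j!)+o(1)$. By the Vandermonde formula its inverse is bounded. So there are real numbers $\kappa_i=\tO(L^{-1/4})$ for which $1-f_{v_*}-\sum_i\kappa_if_{v_i}$ has a zero of order at least $13$ at $0$. This function is bounded by $1$ on the unit disc, and hence by $|\zeta|^{13}$.

For real $a$ with $|a-y|\le2\lambda/\sqrt L$ we have $\zeta=\tO(L^{-1/6})$. Multiplying by $B_y(a)\le1$ gives
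\[
B_y(a)-B_{v_*}(a)-\sum_i\kappa_iB_{v_i}(a)=\tO(L^{-13/6}).
\]
For all other $a\in[0,1]$, every term is negligible by \eqref{eq:pinsker}.

By Lemma \ref{lem:exits}(i), there are at least $L^{1/3}/\lambda^2$ pairwise disjoint choices of $(v_0,\dots,v_{12})$. Averaging over them preserves the error bound and reduces the coefficients to $\tO(L^{-1/4-1/3})$.
\end{proof}

Let $G=\lceil L\rceil$. Split the outputs into $G^2$ blocks of consecutive integers whose sizes differ by at most one. Index the blocks by the pairs $(q,\omega)\in\{0,1/G,\dots,(G-1)/G\}^2$.

Let $u$ belong to the block $(q,\omega)$. To each node $y$ of $(q,\omega)$, \emph{attach} the exit $v(C,q)$, where $C$ is the cell of $y$. Put $d_u(v)=\mu_q(y)$ if $v$ is attached to the node $y$, and $d_u(v)=0$ if $v$ is not attached to a node. Let $\kappa_u$ be the sum over the nodes $y$ of $\mu_q(y)$ times the correction of Lemma \ref{lem:local} for $y$ and its attached exit. With a bar denoting the average over all $n$ outputs, define
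\[
g_u=s-\bar d+\kappa_u-\bar\kappa,\qquad s_u=d_u+g_u .
\]
The average of $s_u$ over $u$ is exactly $s$.

\begin{lemma}\label{lem:shares}
For all $u$, all $v\in\V$ and all $a\in[0,1]$,
\[
0\le g_u(v)\le2\bigl(1-\chi(y(v))\bigr)s(v)\qquad\text{and}\qquad
\Bigl|\sum_{v\in\V}\bigl(s_u(v)-s(v)\bigr)B_v(a)\Bigr|\le3L^{-1}e^{-\sqrt\lambda}.
\]
\end{lemma}

\begin{proof}
Let $v$ lie in the cell $C$, and put $y=y(v)$. On $C$, each of $\chi$, $\rho$ and $\Phi_q'$ is constant up to a factor $1+\tO(|C|)$. The proportion of values of $q$ with $v(C,q)=v$ is $s(v)/s(C)+O(1/G)$. For each $q$, the proportion of values of $\omega$ that give a node in $C$ is $|\Phi_q(C)|+O(1/G)$. Both errors $O(1/G)$ are relative errors $\tO(L^{-1/2})$, and the block sizes are equal up to a factor $1+O(G^2/n)$. The factor $\Phi_q'$ in $|\Phi_q(C)|$ cancels the one in $\mu_q$. By Lemma \ref{lem:exits}(i),
\[
\bar d(v)=\frac{s(v)}{s(C)}\,\chi(y)\rho(y)|C|\,\bigl(1+\tO(L^{-1/2})\bigr)=\chi(y)s(v)\bigl(1+\tO(L^{-1/12})\bigr).
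\]
The corrections of different nodes of one output have disjoint supports. So $\kappa_u(v)$ and $\bar\kappa(v)$ are $\tO(L^{-7/12})=s(v)\tO(L^{-1/12})$. Thus $g_u(v)=s(v)\bigl(1-\chi(y)+\tO(L^{-1/12})\bigr)$, and the first claim follows from $1-\chi\ge\lambda^{-2}$.

By Lemmas \ref{lem:quad} and \ref{lem:local}, the function $\sum_v(d_u+\kappa_u)(v)B_v$ is within $L^{-1}e^{-\sqrt\lambda}+\tO(L^{-3/2})$ of a function that does not depend on $u$. The same then holds for its average over $u$. The second claim follows because $s_u-s=(d_u+\kappa_u)-(\bar d+\bar\kappa)$.
\end{proof}

Put $\varepsilon=L^{-1}e^{-\sqrt\lambda/2}$. Our table consists of nonnegative rational numbers $w_u(v)$, equal for outputs in the same block, such that
\begin{equation}\label{eq:w}
0\le(1-\varepsilon)\frac{s_u(v)}{n\hP(v)}-w_u(v)\le L^{-3}.
\end{equation}

\begin{lemma}\label{lem:adm}
There is an absolute constant $n_0$ such that this table is defined and admissible for all $n\ge n_0$.
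\end{lemma}

\begin{proof}
All constants so far in this section are absolute. Since the $s_u$ average to $s$, we have $\sum_uw_u(v)\le(1-\varepsilon)N(v)$. Since distinct exits are disjoint events, $\sum_vN(v)\Pi_K(v)\le1$. It therefore suffices to show that
\[
\Sigma:=\sum_v\bigl(s_u(v)-s(v)\bigr)\frac{\Pi_K(v)}{\hP(v)}
\]
satisfies $|\Sigma|\le\varepsilon$, for then $nS_u(K)\le(1-\varepsilon)(1+\varepsilon)<1$.

Put $p=K/m_2$ and $\beta=\binom{m_2}{K}p^K(1-p)^{m_2-K}$. Stirling's formula gives $1/\beta=O(\sqrt{m_2})$. By its meaning as a conditional probability, $\Pi_K(v)\le P_p(v)/\beta$. If $p\notin[\alpha/2,1-\alpha/2]$, then $B_v(p)\le e^{-L\alpha^2/2}$ for all $v\in\V$, and $\Sigma$ is negligible. So assume $p\in[\alpha/2,1-\alpha/2]$.

Let
\[
f(\theta)=\sum_v\bigl(s_u(v)-s(v)\bigr)\,B_v\Bigl(\frac{e^\theta}{1+e^\theta}\Bigr).
\]
For real $\theta$ and $t$, put $a=e^\theta/(1+e^\theta)$ and $\psi_a(t)=1-a+ae^{it}$. If $v$ has $k$ heads, replacing $\theta$ by $\theta+it$ multiplies its term by $e^{ikt}\psi_a(t)^{-|v|}$. By Lemma \ref{lem:shares}, $\sum_v(s_u+s)(v)B_v(a)\le3$. Hence
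\begin{equation}\label{eq:strip}
|f(\theta+it)|\le3\,|\psi_a(t)|^{-m_1},\qquad\text{where}\quad|\psi_a(t)|^2=1-4a(1-a)\sin^2(t/2).
\end{equation}
In particular $|f|\le6$ on the strip $|t|\le m_1^{-1/2}$. On the real axis, $|f|\le\varepsilon_0:=3L^{-1}e^{-\sqrt\lambda}$. Hadamard's three-lines theorem gives
\[
|f(\theta+it)|\le6^{1/\lambda}\varepsilon_0^{1-1/\lambda}=O(\varepsilon_0)\qquad\text{for }|t|\le t_0:=\frac1{\lambda\sqrt{m_1}} .
\]

Now take $\theta=\log(p/(1-p))$. Fourier inversion for the binomial law, applied term by term, gives
\[
\Sigma=\frac1{2\pi\beta}\int_{-\pi}^{\pi}f(\theta+it)\,\psi_p(t)^{m_2}e^{-iKt}\,dt .
\]
The range $|t|\le t_0$ contributes $O(\varepsilon_0t_0\sqrt{m_2})=\tO(\varepsilon_0)$. Elsewhere, \eqref{eq:strip} bounds the integrand by $3\exp(-c\alpha t_0^2(m_2-m_1))\le3e^{-c'\lambda^2}$, with absolute $c,c'>0$. Thus $\Sigma=\tO(\varepsilon_0)=o(\varepsilon)$.
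\end{proof}

From now on $\A(n)$ uses this table when $n\ge n_0$. For $n<n_0$, it draws $\lceil\log_2n\rceil$ fair bits repeatedly until they spell a number below $n$.

\begin{thm}\label{thm:upper}
Let $\tau_n$ be the number of flips made by $\A(n)$, and let $F_n$ be given by \eqref{eq:F}.

(i) For every $n\ge2$ and every $a\in(0,1)$, the algorithm stops almost surely, and its output is uniform on $\{0,\dots,n-1\}$.

(ii) As $n\to\infty$, we have $\EE_a\tau_n=F_n(a)+O(1)$ uniformly on compact subintervals of $(0,1)$. If $a$ is nonlattice, then
\[
\EE_a\tau_n=F_n(a)+o(1)\qquad\text{and}\qquad\EE_a|\tau_n-T_n^*|\to0 .
\]

(iii) The expected number of bit operations, including the computation of the table, is $O((\log n)^c/(ab))$ for an absolute constant $c$.
\end{thm}

\begin{proof}
Claim (i) follows from Lemmas \ref{lem:table} and \ref{lem:adm}.

For claim (ii), let $a\in J$. We estimate the terms in Lemma \ref{lem:table}. By \eqref{eq:typical}, an exit outside $\V$ has negligible probability. So \eqref{eq:height} and \eqref{eq:w} give
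\[
1-\sum_{u,v}w_u(v)P_a(v)\le\varepsilon+\tO(L^{-2}).
\]
Since $\varepsilon m_2\to0$, step 4 costs $o(1)$ flips.

It remains to bound $\sum_vnP_a(v)\phi(\{w_u(v)\})$ uniformly in $u$. By \eqref{eq:pinsker} and \eqref{eq:height}, we may restrict the sum to exits with $|y(v)-a|\le\lambda/\sqrt L$. In their cells, $1-\chi=O(\lambda^{-2})$.

If $v$ is not attached to a node of $u$, then $n\hP(v)w_u(v)\le g_u(v)$. By \eqref{eq:phi} and Lemma \ref{lem:shares}, these exits contribute at most
\[
O(\lambda)\cdot O(\lambda^{-2})\sum_vs(v)B_v(a)+|\V|L^{-3}=O(1/\lambda).
\]

If $v=v(C,q)$ is attached to the node $y$, then $g_u(v)/(n\hP(v))=\tO(L^{-1/2})$. By \eqref{eq:height}, \eqref{eq:Phi} and \eqref{eq:w}, both $d_u(v)/(n\hP(v))$ and $w_u(v)$ are of the form
\begin{equation}\label{eq:oneword}
\exp\bigl(r(C,q)-Q_q(y)+\eta+O(\lambda^{-2})\bigr).
\end{equation}
Since $Q_q(y)\le r(C,q)$, both are at least $1$. Hence the attached exits satisfy
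\[
\sum nP_a(v)\le\sum_v d_u(v)B_v(a)\le\sum_vs_u(v)B_v(a)\le2 .
\]
They contribute at most $2\max\phi(\{w_u(v)\})\le8$, where the maximum is over these exits.

Suppose now that $a$ is nonlattice. The density of $\nu_a$ is bounded below on its support, which is an interval. So its quantile function $r_a$ is continuous on $[0,1]$. The overshoots in cells tending to $a$ lie within $o(1)$ of this support. By Lemma \ref{lem:exits}(ii) and the monotonicity of quantile functions,
\[
\sup_q|r(C',q)-r_a(q)|\to0
\]
uniformly over the cells $C'$ within distance $2\eta$ of $a$. A cell at distance more than $\eta$ from $y$ cannot attain the minimum defining $Q_q(y)$, because $\lambda\eta\to\infty$ while $r(C,q)=O(1)$. Therefore $r(C,q)-Q_q(y)\to0$ uniformly, and \eqref{eq:oneword} gives $1\le w_u(v)\le1+o(1)$. By \eqref{eq:phi}, the attached exits contribute $o(1)$.

Together with the tail bound in Lemma \ref{lem:time}, this shows that $\EE_a|\tau_n-T(\ell)|$ is $O(1)$ uniformly on $J$ and is $o(1)$ at nonlattice $a$. Moreover $T(\ell)\ge T_n^*$ and $\ell-\ell_n\to0$. Lemma \ref{lem:time}, applied at the levels $\ell$ and $\ell_n$, completes the proof of (ii).

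For claim (iii), note that the table is specified by $G^2|\V|=\tO(L^3)$ entries. The numbers $\hP(v)$, $s(v)$, $e^{\ell}$, the endpoints of the cells and the coefficients of $\Phi_q$ are rationals with $L^{O(1)}$ digits. So the exits, their order, the exits $v(C,q)$ and the cell of each node are found exactly in time $L^{O(1)}$. The other discrete choices are the integer parameters, the rounded values of $\Psi_q$ and the tuples in Lemma \ref{lem:local}. They all leave slack and can be made from approximate values.

By \eqref{eq:w}, the remaining real quantities are needed only to accuracy $L^{-O(1)}$. They are obtained by bisection for the nodes, evaluation of elementary functions, and solution of $13\times13$ systems with bounded inverses.

The rank in step 2 is a sum of at most $m_1$ binomial coefficients. In steps 3 and 4 the pieces form $O(G^2)$ runs, each consisting of pieces of equal length. A piece is therefore found by a search among the runs and one division. Finally, locating needs more than $t$ digits with probability at most $2n2^{-t}$, and each digit takes $1/(ab)$ flips on average.
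\end{proof}

\section{A Matching Lower Bound}\label{sec:lower}

Fix a compact interval $J\subset(0,1)$ of positive length. In this section we consider arbitrary algorithms whose only source of randomness is the coin. They need only satisfy \eqref{eq:tiling} for $a\in J$, and their running time is unrestricted. Let $\PP$ be the joint law of a uniform bias $a\in J$ and the flips.

The next lemma shows that an efficient algorithm seldom stops on a bump much taller than $\sqrt{\pi/\lambda}$. Its last step is the classical use of Fej\'er's kernel to bound an atom of a positive measure. Trigonometric moments serve a related purpose in the lower bounds of \cite{MWY} for finite Gaussian mixtures.

\begin{lemma}\label{lem:atom}
Fix $0<\delta<1/2$, and let $n$ be large in terms of $J$ and $\delta$. Suppose that an algorithm for $n$ elements is exact on $J$, and that its number of flips $\tau$ satisfies
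\begin{equation}\label{eq:efficient}
\int_J\bigl(h(a)\EE_a\tau-L\bigr)\,da\le\lambda .
\end{equation}
Then $\PP\bigl(\hH(\X\tau)<\ell_n-\delta\bigr)\le L^{-\delta/5}$.
\end{lemma}

\begin{proof}
\emph{Step 1: discarding rare events.} Call a pair $(a,x)$ \emph{good} if
\[
|y(x)-a|\le\lambda/\sqrt L\qquad\text{and}\qquad|\hH(x)-L|\le L^{1-\delta/2},
\]
and \emph{bad} otherwise. For $a\in J$, every terminal word has $P_a(x)\le1/n$. So $Z_a(x)\ge0$ and $cL\le|x|=O(L+Z_a(x))$ for some $c>0$. By \eqref{eq:typical}, the first condition fails with negligible probability. When it holds,
\[
\hH(x)-L=Z_a(x)-|x|D(y(x)\|a)=O\bigl(Z_a(x)+\lambda^2\bigr).
\]
By \eqref{eq:wald}, \eqref{eq:efficient} and Markov's inequality, the pair $(a,\X\tau)$ is bad with probability $\tO(L^{-1+\delta/2})$.

For $a\in J$, put $J(a)=[a-\lambda^3/\sqrt L,\ a+\lambda^3/\sqrt L]$ and
\[
\beta_u(a)=\sum_{x\in A_u:\ (a,x)\text{ bad}}nP_a(x),\qquad
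\beta_u^*(a)=\sqrt L\int_{J\cap J(a)}\beta_u(a')\,da'.
\]
Under $\PP$ the output $u$ is uniform and independent of $a$. By Fubini's theorem, the mean of $\beta_u^*(a)$ is at most $2\lambda^3$ times the probability of a bad pair. So, outside an event of probability $\tO(L^{-\delta/4})$, the bias $a_0$, the terminal word $x_0$ and the output $u$ satisfy
\begin{equation}\label{eq:triple}
(a_0,x_0)\text{ is good},\qquad J(a_0)\subset J,\qquad\beta_u^*(a_0)\le L^{-1+3\delta/4}.
\end{equation}
We show that \eqref{eq:triple} implies $\hH(x_0)\ge\ell_n-\delta$.

\emph{Step 2: localizing.} Let $y_0=y(x_0)$, and let $\sigma=\sigma(y_0)$ be computed at the level $\ell=L$. Thus $\sigma$ is of order $L^{-1/2}$. Put $a(t)=y_0+\sigma t$ and $z(x)=(y(x)-y_0)/\sigma$, and let
\[
\W=\bigl\{x\in A_u:\ |z(x)|\le2\lambda^2,\ |\hH(x)-L|\le L^{1-\delta/2}\bigr\}.
\]
Then $x_0\in\W$ and $z(x_0)=0$. Each $x\in\W$ has length $M(y_0)(1+O(L^{-\delta/2}))$. By \eqref{eq:taylor},
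\begin{equation}\label{eq:gauss}
B_x(a(t))=\bigl(1+\tO(L^{-\delta/2})\bigr)\,e^{-(t-z(x))^2/2}\qquad\text{for complex }|t|\le3\lambda^2 .
\end{equation}
For real $|t|\le3\lambda^2$ we have $a(t)\in J(a_0)$. Integrating \eqref{eq:tiling} over this range gives
\begin{equation}\label{eq:mass}
\sum_{x\in\W}n\hP(x)=O(\lambda^2).
\end{equation}
For real $|t|\le\lambda^2$, every $x\in A_u\setminus\W$ forms a bad pair with $a(t)$. So \eqref{eq:tiling} and \eqref{eq:triple} give
\begin{equation}\label{eq:L1}
\int_{-\lambda^2}^{\lambda^2}\Bigl|1-\sum_{x\in\W}n\hP(x)B_x(a(t))\Bigr|\,dt=O(L^{-1+3\delta/4}).
\end{equation}

\emph{Step 3: deconvolving.} Put $\theta=1-1/\lambda$ and $\Omega=\sqrt{2(1-\delta)(\lambda-1)}$. For real $|\xi|\le\Omega$, define
\[
f_\xi(t)=\frac1{\sqrt{2\pi\theta}}\exp\Bigl(-\frac{t^2}{2(\lambda-1)}+\frac{i\xi t}{\theta}+\frac{\xi^2}{2\theta}\Bigr).
\]
On the real axis $|f_\xi|\le L^{1-\delta}$. Its integral over $\mathbb R$ is $\sqrt\lambda\,e^{-\lambda\xi^2/2}$, to which $|t|>\lambda^2$ contributes negligibly. Completing the square gives
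\begin{equation}\label{eq:square}
f_\xi(t)\,e^{-(t-z)^2/2}=e^{-z^2/(2\lambda)+i\xi z}\cdot\frac1{\sqrt{2\pi\theta}}\exp\Bigl(-\frac{(t-\theta z-i\xi)^2}{2\theta}\Bigr).
\end{equation}
We claim that, for $x\in\W$ and $z=z(x)$,
\begin{equation}\label{eq:shift}
\int_{-\lambda^2}^{\lambda^2}f_\xi(t)B_x(a(t))\,dt=e^{-z^2/(2\lambda)+i\xi z}+\tO(L^{-\delta/2}).
\end{equation}
The integrand is entire, so we may move the contour to $\operatorname{Im}t=\xi$. On the two vertical segments the integrand is at most $\exp(-\lambda^3/2+O(\lambda))$ in absolute value. On the new horizontal segment, the second factor in \eqref{eq:square} is a probability density. So the relative error in \eqref{eq:gauss} causes an absolute error of only $\tO(L^{-\delta/2})$. If $|z|\le\lambda^2/2$, this density has negligible mass outside the segment. If $|z|>\lambda^2/2$, the first factor in \eqref{eq:square} is negligible. This proves \eqref{eq:shift}.

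Combining \eqref{eq:mass}, \eqref{eq:L1} and \eqref{eq:shift}, we obtain
\[
\sum_{x\in\W}n\hP(x)\,e^{-z(x)^2/(2\lambda)}\,e^{i\xi z(x)}=\sqrt\lambda\,e^{-\lambda\xi^2/2}+\tO(L^{-\delta/4}),\qquad|\xi|\le\Omega .
\]

\emph{Step 4: isolating $x_0$.} Integrate the last identity against $1-|\xi|/\Omega$ over $[-\Omega,\Omega]$. The integral of $(1-|\xi|/\Omega)e^{i\xi z}$ is nonnegative for all real $z$, and it equals $\Omega$ at $z=0$. Keeping only the term $x_0$ on the left, we get $\Omega\,n\hP(x_0)\le\sqrt{2\pi}+o(1)$. Therefore
\[
\hH(x_0)\ge\ell_n+\tfrac12\log(1-\delta)-o(1)\ge\ell_n-\delta .\qedhere
\]
\end{proof}

\begin{thm}\label{thm:lower}
Let $J\subset(0,1)$ be a compact interval of positive length. For each $n$, let $\tau_n$ be the number of flips of any algorithm for $n$ elements that is exact at every $a\in J$.

(i) We have
\[
\liminf_{n\to\infty}\int_J\bigl(\EE_a\tau_n-F_n(a)\bigr)\,da\ge0 .
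\]

(ii) If the integral in (i) tends to $0$, then $\int_J\EE_a|\tau_n-T_n^*|\,da\to0$.

(iii) For the algorithm $\A(n)$, the integral in (i) tends to $0$. Hence \eqref{eq:main} holds.
\end{thm}

\begin{proof}
The integrand in \eqref{eq:efficient} is nonnegative, and $h<1$. So if \eqref{eq:efficient} fails for some $n$, the integral in (i) is at least $\lambda-O(\log\lambda)$. In proving (i) and (ii) we may therefore assume that \eqref{eq:efficient} holds.

Fix $0<\delta<1/2$ and put $T'=T(\ell_n-\delta)$. By Lemma \ref{lem:atom}, $\PP(\tau_n<T')\le L^{-\delta/5}$. Apply \eqref{eq:wald} to $T'$ and to $\min(\tau_n,T')$. Since $Z_a(\X{\tau_n})\ge0$, we get
\[
h(a)\,\EE_a(T'-\tau_n)^+=\EE_a\bigl[Z_a(\X{T'})-Z_a(\X{\tau_n});\ \tau_n<T'\bigr]\le\EE_a\bigl[Z_a(\X{T'});\ \tau_n<T'\bigr].
\]
By the Cauchy--Schwarz inequality and Lemma \ref{lem:time}, the integral of the right side over $J$ is $O(\lambda^2L^{-\delta/10})=o(1)$.

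Next, $T_n^*\ge T'$, and almost every bias is nonlattice. So Lemma \ref{lem:time} and bounded convergence give $\int_J\EE_a(T_n^*-T')\,da\to\delta\int_Jda/h(a)$. As $\delta$ is arbitrary, we conclude that
\[
\int_J\EE_a(T_n^*-\tau_n)^+\,da\to0 .
\]
Lemma \ref{lem:time} also gives $\int_J(\EE_aT_n^*-F_n(a))\,da\to0$. Claim (i) now follows from $\tau_n-T_n^*\ge-(T_n^*-\tau_n)^+$. Claim (ii) follows from $|\tau_n-T_n^*|=(\tau_n-T_n^*)+2(T_n^*-\tau_n)^+$.

Claim (iii) follows from Theorem \ref{thm:upper}(ii) and bounded convergence. Together with (i), applied to algorithms that come within $1/n$ of the infimum, it gives \eqref{eq:main}.
\end{proof}

\begin{rem}
At every fixed bias, $\A(n)$ saves $(\frac12-o(1))\log\log n/h(a)$ flips over \eqref{eq:SW}. This is consistent with the optimality theorem of \cite{SeW}, because the output of $\A(n)$ need not be uniform conditionally on stopping by a given time.

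Our results are asymptotic. The constant $n_0$ given by the proof is very large, and we claim no practical gain for small $n$. The lower bound concerns averages over intervals, so it does not exclude an algorithm that does better at particular biases. At the countably many lattice biases, such as $a=1/2$, we have determined the cost of $\A(n)$ only up to $O(1)$.
\end{rem}

\end{document}
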